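# On the global identifiability of binary regression models with misclassified outcomes and latent heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes taken from health records are often misclassified, and the available covariates are often discrete. Duan et al. (2021) determined when a logistic regression with unknown sensitivity and specificity is globally identifiable in a homogeneous population. We allow a general known link and up to $K$ latent classes, which have different intercepts and common slopes. Suppose that the covariate support is a product set, and that the inverse link is analytic and bounded in a strip, with a positive density. If this density is a Pólya frequency function, as it is for the logit, probit and complementary log-log links, we prove that one count guarantees global identifiability. The numbers of values, less one, of the covariates with non-zero coefficients must add up to at least the number of parameters other than slopes. The count is also necessary when there is one class or one covariate, and it cannot be lowered in general. Conversely, among these links the rule holds for every $K$ only if the density is a Pólya frequency function. We also treat additive nonlinear predictors, likelihood ratio tests on finite supports, and bounds on the coefficients when the heterogeneity is unrestricted.

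## 1 Introduction

Misclassification of a binary outcome biases estimated associations (Neuhaus, 1999). Without validation data, a common remedy is to estimate the sensitivity and specificity together with the regression coefficients (Hausman, Abrevaya and Scott-Morton, 1998). This requires global identifiability, meaning that no other parameter value produces the same distribution of the data. With discrete covariates the response curve is seen at finitely many points, and one has to show that a system of transcendental equations has a single solution.

Duan, Ning, Shi, Carroll, Cai and Chen (2021) solved this problem for logistic regression on a product support. Call a covariate *active* if its coefficient is non-zero. Their model is identifiable exactly when there is an active covariate with at least four values, or two active covariates of which one has at least three values, or three active covariates. Their proof uses the algebra of the logistic function. They note that identification depends on the parametric assumptions, and they leave nonlinear structures and differential misclassification for separate study.

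One of these assumptions is that all patients with the same recorded covariates have the same risk. An unrecorded risk factor flattens the response curve, and so does misclassification, so it is not clear that the two can be separated. A standard model for such heterogeneity gives each of $K$ latent classes its own intercept (Heckman and Singer, 1984). Its identifiability is difficult even without misclassification. For the logit link and one binary response per subject, Follmann and Lambert (1991) gave the sufficient condition $K\le\sqrt{N+2}-1$, where $N$ is the number of values that one covariate takes while the others are held fixed. This bound is quadratic in $K$, and it allows only one class when all covariates are binary.

Butler and Louis (1997) and Grün and Leisch (2008) give conditions for models with repeated responses. Auder, Gassiat and Loum (2021), Do, Do and Nguyen (2025) and Li, Zhang and Bing (2026) allow class-specific slopes, with results aimed at continuous covariates. Xia and Gustafson (2018) treat one-sided misclassification at a constant rate. Tomo, Eguchi and Yoneoka (2026) let that rate depend on covariates, at least one of which is continuous. We know of no sharp condition for several discrete covariates in the presence of latent classes, with or without misclassification.

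In this paper we show that the three conditions of Duan et al. are one case of a general rule, and we determine the links for which the rule is true. On a product support, let covariate $j$ take $n_j$ values, and let $r\in\{0,1,2\}$ of the two misclassification rates be unknown. For a smooth link whose density is a Pólya frequency function, the model with at most $K$ classes is globally identifiable whenever

$$\sum_{j\ \mathrm{active}}(n_j-1)\ \ge\ 2K-1+r .$$

No smaller threshold works. For every other smooth link the rule fails when $K$ is large. Section 2 gives the precise assumptions.

The proof compares two candidate response curves through the map that carries one linear predictor to the other. Total positivity limits how often this map can turn. The product structure of the support forces it to turn more often, unless it is a straight line.

## 2 Background

Let $Y$ be a binary outcome and $x\in\mathbb R^p$ a covariate vector. Let $B$ be an unobserved intercept with distribution $G$, independent of $x$. For a known distribution function $F$, assume

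$$\Pr(Y=1\mid x,B)=F(B+x^T\beta).$$

We observe a surrogate $S$ with sensitivity $\alpha_1$ and specificity $\alpha_2$, which do not depend on $(x,B)$. Then

$$\Pr(S=1\mid x)=R(x^T\beta),\qquad R(u)=1-\alpha_2+(\alpha_1+\alpha_2-1)\int F(u+b)\,dG(b). \tag{2.1}$$

Write $\theta=(\alpha_1,\alpha_2,G,\beta)$. The space $\Theta_K$ consists of all $\theta$ such that $\alpha_1,\alpha_2\in[0,1]$, $\alpha_1+\alpha_2>1$, and $G$ has at most $K$ support points. Of the two rates, $r$ are unknown and the others are fixed at known values. The space $\Theta_\infty$ is defined in the same way with $G$ unrestricted. Apart from $\beta$, the number of free parameters in $\Theta_K$ is

$$\nu=2K-1+r .$$

We assume $\nu\ge2$, which excludes only ordinary binary regression.

The support of $x$ is assumed to be $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_p$, where $\mathcal D_j$ has $n_j\in\{2,3,\dots,\infty\}$ elements. Put

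$$m(\beta)=\sum_{j:\,\beta_j\ne0}(n_j-1).$$

Two parameters are *equivalent* if they give the same value of (2.1) at every $x\in\mathcal D$. A parameter is *globally identifiable in $\Theta_K$* if no other element of $\Theta_K$ is equivalent to it. The model of Duan et al. has $K=1$, $r=2$ and a logistic $F$.

We use two conditions on the link.

**(F1)** $F$ has a positive density $f$, and $F$ extends to a bounded analytic function on a strip $|\mathrm{Im}\,z|<\varepsilon$.

**(F2)** $f$ is a Pólya frequency function: $\det\{f(u_i-v_j)\}\ge0$ for all $n$, all $u_1<\dots<u_n$ and all $v_1<\dots<v_n$.

Under (F1), $R$ is real analytic and $R'>0$, for every $G$. By the theorem of Schoenberg (1951), a probability density is a Pólya frequency function if and only if it is the density of

$$Z=\mu+\sigma N+\sum_{j\ge1}\delta_j(E_j-1),\qquad 0<\sigma^2+\sum_j\delta_j^2<\infty. \tag{2.2}$$

Here $N$ is standard normal, the $E_j$ are standard exponential, all are independent, and the $\delta_j$ are real.

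The probit link satisfies both conditions. So do the logit and complementary log-log links, as the product expansions of their moment generating functions $\pi z/\sin \pi z$ and $\Gamma(1+z)$ show. The Cauchy and Student $t$ links satisfy (F1) but not (F2).

## 3 Global Identifiability of Misclassified Regression Models with Latent Classes

We begin with one covariate. All proofs are in Section 6.

**Lemma 1.** *Assume (F1), (F2) and $p=1$. A parameter $\theta\in\Theta_K$ is globally identifiable in $\Theta_K$ if and only if $\beta\ne0$ and $\mathcal D$ has at least $2K+r$ values.*

The necessity is a case of the following result, which shows that below the threshold the data do not even bound the size of the coefficients.

**Lemma 2.** *Assume (F1) and (F2). If $\theta\in\Theta_K$ and $x^T\beta$ takes at most $\nu$ values on $\mathcal D$, then $\theta$ is not globally identifiable in $\Theta_K$. If also $\beta\neq0$, then for every $t>1$ some equivalent parameter in $\Theta_K$ has coefficient vector $t\beta$.*

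**Remark 1 (Paths through the support).** The submodel analysis of Duan et al. fixes all but a few covariates. With several classes, a submodel of fixed size need not be identifiable. We instead move through $\mathcal D$ by changing one covariate at a time, always increasing $x^T\beta$. Such a path can have $m(\beta)$ steps, and the covariates can be interleaved in any order. Given a competing vector $\tilde\beta$, we alternate between covariates whose ratio $\tilde\beta_j/\beta_j$ lies above and below the median ratio. This produces more oscillation than two curves of the form (2.1) allow.

**Theorem 3.1.** *Assume (F1) and (F2).*

1. *Every $\theta\in\Theta_K$ with $m(\beta)\ge\nu$ is globally identifiable in $\Theta_K$.*
2. *If $K=1$ or $p=1$, then $\theta\in\Theta_K$ is globally identifiable in $\Theta_K$ if and only if $m(\beta)\ge\nu$.*
3. *Suppose that each $\mathcal D_j$ is finite and equally spaced, and let $J\subseteq\{1,\dots,p\}$. All parameters in $\Theta_K$ with active set $J$ are globally identifiable in $\Theta_K$ if and only if $\sum_{j\in J}(n_j-1)\ge\nu$.*

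Part 1 has no exceptional parameter values. The true number of classes may be smaller than $K$, and the true rates may equal one.

For $K=1$ and $r=2$ the condition is $m(\beta)\ge3$. The partitions $3$, $2+1$ and $1+1+1$ give the three conditions of Duan et al. Their theorem therefore holds unchanged for the probit and complementary log-log links. For $r=0$, Theorem 3.1 replaces the $(K+1)^2-2$ values required by Follmann and Lambert by $2K$, and it lets different covariates share the requirement. For example, two classes and both misclassification rates are identified by five active binary risk factors, or by two active genotype counts and one active binary exposure.

**Remark 2 (Differential misclassification and repeated outcomes).** Suppose that class $k$ has probability $\pi_k$ and its own rates $\alpha_{1k},\alpha_{2k}$, with $\alpha_{1k}+\alpha_{2k}>1$. Then $\Pr(S=1\mid Y,x)$ generally depends on $x$. Model (2.1) still holds, with $\alpha_l=\sum_k\pi_k\alpha_{lk}$ and with weights proportional to $\pi_k(\alpha_{1k}+\alpha_{2k}-1)$. Hence $m(\beta)\ge 2K+1$ identifies $\beta$ and the two average rates.

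Theorem 3.1 also uses only one outcome per subject. It therefore identifies $\theta$ in any longitudinal model whose margin at one visit satisfies its assumptions, whatever the dependence between errors at different visits.

The next theorem shows that (F2) is exactly what the rule requires.

**Theorem 3.2.** *Assume (F1), and suppose that (F2) fails. There is an $\eta>0$ with the following property. For every sufficiently large $K$ there is a support $\mathcal D\subset\mathbb R$, with at least $(2+\eta)K$ values, on which two parameters in $\Theta_K$ with the same rates and different positive slopes are equivalent.*

*Consequently, under (F1), part 1 of Theorem 3.1 holds for all $K$ and all product supports if and only if $f$ is a Pólya frequency function.*

Linearity of the predictor can be exchanged for additivity. Let $x_1$ and $x_2$ range over arbitrary sets $\mathcal X_1$ and $\mathcal X_2$, and suppose that

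$$\Pr(S=1\mid x_1,x_2)=R\{g_1(x_1)+g_2(x_2)\}\quad\text{on }\mathcal X_1\times\mathcal X_2. \tag{3.1}$$

The functions $g_1,g_2$ are unknown and unrestricted, except that each vanishes at a fixed reference point.

**Theorem 3.3.** *Assume (F1) and (F2), and restrict $(\alpha_1,\alpha_2,G)$ as in $\Theta_K$. If $g_1$ and $g_2$ each take at least $\nu$ values, then the probabilities (3.1) determine $(\alpha_1,\alpha_2,G,g_1,g_2)$.*

*Likewise, in model (2.1), $\theta\in\Theta_K$ is globally identifiable in $\Theta_K$ if the covariates split into two groups whose contributions to $x^T\beta$ each take at least $\nu$ values.*

A group of $k$ covariates contributes at least $2^k$ values for Lebesgue almost every $\beta$. Thus $2\lceil\log_2\nu\rceil$ binary covariates suffice for almost every $\beta$, although $\nu$ are needed in the worst case. Lemma 2 shows that $\log_2\nu$ or fewer binary covariates never suffice.

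## 4 Hypothesis testing and bounds for regression coefficients

Identifiability alone does not justify the usual tests, because the information matrix may be singular. The same count rules this out. Suppose that $\mathcal D$ is finite and that the pairs $(x_i,S_i)$ are independent and identically distributed. Parametrize $G$ by its weights and its ordered support points.

**Theorem 4.1.** *Assume (F1), (F2) and a finite $\mathcal D$. Let $\theta\in\Theta_K$ have exactly $K$ support points, unknown rates less than one, and $m(\beta)\ge\nu$. Then the Fisher information at $\theta$ is nonsingular.*

*Suppose further that the likelihood is maximized over a compact parameter set with $\theta$ in its interior. Then the maximum likelihood estimator is root-$n$ consistent and asymptotically normal. If $d$ specified coefficients are zero at $\theta$, the likelihood ratio statistic for that hypothesis converges in distribution to $\chi^2_d$.*

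Without a bound on the number of classes, a non-zero $\beta$ is not identifiable. The $K$-class coefficients still have a precise meaning.

**Theorem 4.2.** *Assume (F1) and (F2), and let $\theta\in\Theta_K$ satisfy $m(\beta)\ge\nu$.*

1. *For every $t\ge1$, some equivalent parameter in $\Theta_\infty$ has coefficient vector $t\beta$.*
2. *If $\tilde\theta\in\Theta_\infty$ is equivalent to $\theta$ and $\tilde\theta\neq\theta$, then $\operatorname{sign}\tilde\beta_j=\operatorname{sign}\beta_j$ for all $j$, and*
$$\sum_{j:\ \beta_j\ne0,\ |\tilde\beta_j|\le|\beta_j|}(n_j-1)<\nu/2 .$$

*In particular, if $n_j-1\ge\nu/2$, the identified set in $\Theta_\infty$ for the $j$th coefficient is exactly $\{t\beta_j:t\ge1\}$.*

For example, suppose that the model of Duan et al. fits the observed probabilities and is identifiable. For any covariate with at least three values, the magnitude of its coefficient is then the sharp lower bound over all intercept distributions and all misclassification rates. This parallels Lindsay's (1989) description of the common variance of a finite normal mixture as the largest variance compatible with its moments.

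## 5 Discussion

For Pólya frequency links, a count of covariate values separates misclassification from latent heterogeneity, and no calculation specific to the link is needed. Each additional class costs two steps through the support. Each unknown rate costs one, because it acts as a class whose intercept is fixed at $+\infty$ or $-\infty$.

The results assume a known link and common slopes. When $K\ge2$ and $p\ge2$, the count is sharp in the worst-case sense of Theorem 3.1(3), but Theorem 3.3 shows that it is not necessary at each parameter value. We have not found a pointwise criterion in that case. Theorem 3.2 concerns large $K$, and it does not exclude that other links obey the rule for small $K$. Finally, a nonsingular information matrix can still be poorly conditioned, so validation data remain useful.

## 6 Proofs

Except in Section 6.3, we assume (F1) and (F2). The variable $Z$ is as in (2.2), has density $f$, and is independent of all other variables.

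### 6.1 Technical lemmas

Let $\psi$ be a left-continuous function on an interval. Define $V(\psi)$ as the supremum of those $k\geq 0$ for which there are points

$$s_0<t_0\le s_1<t_1\le\dots\le s_k<t_k$$

such that the increments $\psi(t_i)-\psi(s_i)$ are non-zero and alternate in sign. Set $V(\psi)=0$ for constant $\psi$. By left-continuity, the intervals $[s_i,t_i]$ may be taken disjoint. Thus $V$ counts turning points. The following facts are immediate.

- **(V1)** For continuous $\psi$, $V$ is unchanged by a continuous, strictly monotone change of variable, and by multiplying $\psi$ by a non-zero constant.
- **(V2)** If $V(\psi_n)\le k$ and $\psi_n\to\psi$ pointwise, then $V(\psi)\le k$. It suffices that each point in the domain of $\psi$ eventually lies in the domain of $\psi_n$.
- **(V3)** If $\psi$ is continuously differentiable, $V(\psi)$ is the number of sign changes of $\psi'$.

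The first lemma collects classical facts about Pólya frequency functions.

**Lemma A.1.**

(a) *For $0<\gamma\le1$, $Z/\gamma$ has the distribution of $Z+W_\gamma$, with $W_\gamma$ independent of $Z$. Here $W_1=0$, and $W_\gamma$ has unbounded support if $\gamma<1$.*

(b) *The characteristic function of $Z$ has no real zero.*

(c) *For distinct $u_1,\dots,u_n$, the functions $1,F(u_1+b),\dots,F(u_n+b)$ form a Chebyshev system in $b\in[-\infty,\infty]$. That is, a nontrivial linear combination has at most $n$ zeros.*

*Proof.* (a) Let $E,E'$ be standard exponential and let $\xi$ be Bernoulli with mean $1-\gamma$, all independent. Laplace transforms show that $E/\gamma$ has the distribution of $E+\xi E'/\gamma$ (Gaver and Lewis, 1980). Also, $N/\gamma$ is distributed as $N$ plus an independent normal variable. Apply these identities to each term of (2.2); the centered series converge in $L^2$. For $\gamma<1$, the remainder $W_\gamma$ has an independent summand with unbounded support.

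(b) The characteristic function of (2.2) is a convergent product of non-zero factors.

(c) Suppose that a nontrivial combination has $n+1$ zeros. By Rolle's theorem, some $g(b)=\sum_i c_if(u_i+b)$ with $c\ne0$ has $n$ real zeros. Taking Fourier transforms shows that $g\not\equiv0$.

If all $\delta_j$ vanish, $g/f$ is a combination of $n$ distinct real exponentials, so it has at most $n-1$ zeros. Otherwise write $Z=Z_1+\delta E$ with $\delta\ne0$. Since $f>0$ on $\mathbb R$, $Z_1$ is nondegenerate, and it has the Pólya frequency density $f_1=f+\delta f'$. The analytic function $e^{b/\delta}g(b)$ vanishes at $n$ points and at one end of the real line. Its derivative is

$$\delta^{-1}e^{b/\delta}\sum_ic_if_1(u_i+b),$$

which therefore changes sign at least $n$ times. But a combination of $n$ translates of a Pólya frequency function has at most $n-1$ sign changes (Karlin, 1968, Chapter 5). ∎

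The next lemma concerns the difference of two quantile functions, a form of the shift function of Doksum (1974). When this difference is monotone, the conclusion follows from the preservation of the dispersive order by log-concave noise (Lewis and Thompson, 1981). Treating one exponential factor at a time is the method of Hirschman and Widder (1955). Let $q_X$ denote the left-continuous quantile function of $X$.

**Lemma A.2.** *For any real random variables $X$ and $\tilde X$,*
$$V(q_{\tilde X+Z}-q_{X+Z})\le V(q_{\tilde X}-q_X).$$

*Proof. Step 1: one exponential factor.* Suppose that $X$ and $\tilde X$ have continuous, strictly increasing distribution functions $H$ and $\tilde H$ on $\mathbb R$. For $\delta>0$, let $H_1$ and $\tilde H_1$ be the distribution functions of $X+\delta E$ and $\tilde X+\delta E$. Then $H_1+\delta H_1'=H$, and $H_1'$ is continuous and positive. The same holds for $\tilde H_1$. On $(0,1)$ define

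$$\Delta_0=\tilde H^{-1}-H^{-1},\quad \Delta_1=\tilde H_1^{-1}-H_1^{-1},\quad T=H\circ H_1^{-1},\quad \tilde T=\tilde H\circ\tilde H_1^{-1}.$$

The function $\tau=\min(T,\tilde T)$ is strictly increasing. We have

$$\Delta_1'(t)=\frac{\delta}{\tilde T(t)-t}-\frac{\delta}{T(t)-t},$$

with positive denominators, and

$$\Delta_0(\tau(t))-\Delta_1(t)=\{\tilde H^{-1}(\tau(t))-\tilde H^{-1}(\tilde T(t))\}+\{H^{-1}(T(t))-H^{-1}(\tau(t))\}.$$

Both expressions have the sign of $T(t)-\tilde T(t)$. Hence

$$\operatorname{sign}\{\Delta_0(\tau(t))-\Delta_1(t)\}=\operatorname{sign}\Delta_1'(t), \tag{6.1}$$

including when the sign is zero.

Let $\Delta_1'$ have alternating non-zero signs $\epsilon_0,\dots,\epsilon_k$ at $t_0<\dots<t_k$. For $i\ge1$, let $z_i$ be the largest zero of $\Delta_1'$ in $(t_{i-1},t_i)$. By (6.1), $\Delta_0(\tau(z_i))=\Delta_1(z_i)$. Therefore

$$\Delta_0(\tau(t_i))-\Delta_0(\tau(z_i))=\{\Delta_0(\tau(t_i))-\Delta_1(t_i)\}+\{\Delta_1(t_i)-\Delta_1(z_i)\},$$

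and both terms have sign $\epsilon_i$.

One more interval is needed on the left. Translating $\tilde X$ adds the same constant to $\Delta_0$ and $\Delta_1$ and leaves $\tilde T$ unchanged. So we may assume that $\Delta_1(t_0)=0$. Put $u_0=H_1^{-1}(t_0)=\tilde H_1^{-1}(t_0)$. Then

$$\mathbb E\,(H-\tilde H)(u_0-\delta E)=0,$$

so the continuous function $H-\tilde H$ vanishes at some $u'<u_0$. The level $s=H(u')=\tilde H(u')$ satisfies $s<\tau(t_0)$ and $\Delta_0(s)=0=\Delta_1(t_0)$. By (6.1), the increment of $\Delta_0$ over $[s,\tau(t_0)]$ has sign $\epsilon_0$.

The intervals $[s,\tau(t_0)],[\tau(z_1),\tau(t_1)],\dots,[\tau(z_k),\tau(t_k)]$ are in increasing order. Thus $V(\Delta_0)\ge k$, which proves $V(\Delta_1)\le V(\Delta_0)$. The case $\delta<0$ follows by applying this to $-X$ and $-\tilde X$.

*Step 2: general $Z$.* The functions $H_1$ and $\tilde H_1$ satisfy the assumptions of Step 1, so that step can be iterated. By (2.2), and the central limit theorem for the normal part, $Z$ is a weak limit of translated finite sums of independent variables $\delta E$. The limiting quantile functions are continuous because $f>0$. The quantile functions therefore converge pointwise, and (V2) applies.

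*Step 3: general $X$ and $\tilde X$.* Interpolate $q_X$ linearly at the nodes $1/n,\dots,(n-1)/n$, extend it by constants, and add $n^{-1}\log\{t/(1-t)\}$. Call the result $q_n$, and define $\tilde q_n$ from $q_{\tilde X}$ in the same way. These are continuous increasing bijections from $(0,1)$ onto $\mathbb R$, so Step 2 applies to the corresponding distributions. Those distributions converge weakly to the distributions of $X$ and $\tilde X$.

The logarithmic terms cancel in $\tilde q_n-q_n$, which is thus the linear interpolant of $q_{\tilde X}-q_X$. Alternating increments of the interpolant give grid cells with alternating increments. Hence $V(\tilde q_n-q_n)\le V(q_{\tilde X}-q_X)$, and (V2) completes the proof. ∎

For two parameters $\theta,\tilde\theta$ with curves $R,\tilde R$, define

$$\varphi=\tilde R^{-1}\circ R\quad\text{on the open interval }\{u:1-\tilde\alpha_2<R(u)<\tilde\alpha_1\}.$$

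This function is analytic, and $\varphi'>0$. Shklyar (2015) used a comparison map of this kind for logistic regression with Berkson errors. If the parameters are equivalent, then

$$\varphi(x^T\beta)=x^T\tilde\beta\qquad(x\in\mathcal D). \tag{6.2}$$

**Lemma A.3.** *If $\theta\in\Theta_K$ and $\tilde\theta\in\Theta_\infty$, then $V\{\varphi(u)-\gamma u\}\le\nu-1$ for every $\gamma\le1$. If also $\tilde\theta\in\Theta_K$, the bound holds for every real $\gamma$.*

*Proof.* For $\gamma\le0$ the function is increasing, so let $0<\gamma\le1$. Put $a=\min(1-\alpha_2,1-\tilde\alpha_2)$ and $a'=\max(\alpha_1,\tilde\alpha_1)$, and define

$$H(u)=\frac{R(u)-a}{a'-a},\qquad \tilde H(u)=\frac{\tilde R(\gamma u)-a}{a'-a}.$$

The integral in $R(u)$ is $\Pr(Z-B\le u)$. By Lemma A.1(a), the integral in $\tilde R(\gamma u)$ is $\Pr(Z+W_\gamma-\tilde B/\gamma\le u)$. Representing the misclassification by masses at $\pm\infty$, we can therefore write

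$$H(u)=\int_0^1F\{u-q(t)\}\,dt,\qquad \tilde H(u)=\int_0^1F\{u-\tilde q(t)\}\,dt,$$

where $q,\tilde q:(0,1)\to[-\infty,\infty]$ are nondecreasing and left-continuous.

Let $G$ have $c\le K$ support points. There are levels $0\le w_0<\dots<w_c\le1$ such that $q=-\infty$ on $(0,w_0]$, $q$ is a finite constant on each $(w_{l-1},w_l]$, and $q=+\infty$ on $(w_c,1)$. We have $w_0>0$ only if $\alpha_2\ne\tilde\alpha_2$, and $w_c<1$ only if $\alpha_1\ne\tilde\alpha_1$. So at most $r$ of the two levels $w_0,w_c$ lie in $(0,1)$.

Let $\tilde q_n$ be $\tilde q$ truncated to $[-n,n]$, and set

$$q_n=\begin{cases}\tilde q_n-2n&\text{on }(0,w_0],\\ q&\text{on }(w_0,w_c],\\ \tilde q_n+2n&\text{on }(w_c,1).\end{cases}$$

For large $n$, both are finite quantile functions. They converge pointwise to $q$ and $\tilde q$. The difference $\tilde q_n-q_n$ is constant on each of the two outer pieces and nondecreasing on each $(w_{l-1},w_l]$.

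Take disjoint intervals $[s_i,t_i]$, $0\le i\le k$, on which this difference has alternating increments. An interval with a negative increment must satisfy $s_i\le w_l<t_i$ for some $l$. Assign one such level to it; different intervals receive different levels. If the level is $w_0$, then $i=0$, because the difference is constant to the left of $s_i$. Similarly, if the level is $w_c$, then $i=k$.

Each of the $k$ pairs of consecutive intervals contains exactly one negative increment. An interval assigned to one of $w_1,\dots,w_{c-1}$ belongs to at most two pairs. An interval assigned to $w_0$ or $w_c$ belongs to at most one. Therefore

$$k\le2(c-1)+r\le\nu-1.$$

By Lemma A.2, the same bound holds for the difference of the inverses of the distribution functions $\int_0^1F\{u-\tilde q_n(t)\}dt$ and $\int_0^1F\{u-q_n(t)\}dt$. These converge pointwise to $\tilde H$ and $H$, which are continuous and strictly increasing. Their inverses thus converge on the common range of $\tilde H$ and $H$. By (V2), $V(\tilde H^{-1}-H^{-1})\le\nu-1$ on that range. Since

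$$(\tilde H^{-1}-H^{-1})(H(u))=\{\varphi(u)-\gamma u\}/\gamma,$$

the first claim follows from (V1).

If $\gamma>1$ and $\tilde\theta\in\Theta_K$, exchange the two parameters and apply the first claim to $\varphi^{-1}(v)-v/\gamma$. At $v=\varphi(u)$ this equals $-\{\varphi(u)-\gamma u\}/\gamma$. ∎

**Lemma A.4.** *Let $\theta\in\Theta_K$ and $\tilde\theta\in\Theta_\infty$, and suppose that $\varphi(u)=\gamma u+s$ on a nondegenerate interval. If $\gamma\le1$, or if $\tilde\theta\in\Theta_K$, then $\gamma=1$, the rates agree, and $B$ has the distribution of $\tilde B+s$.*

*Proof.* We have $\gamma>0$, and analyticity gives $R(u)=\tilde R(\gamma u+s)$ on $\mathbb R$. Letting $u\to\pm\infty$ shows that the rates agree. Hence $Z-B$ has the distribution of $(Z-\tilde B-s)/\gamma$.

If $\gamma\le1$, Lemma A.1(a) and (b) show that $-B$ has the distribution of $W_\gamma-(\tilde B+s)/\gamma$, with independent terms. Since $B$ is bounded, this forces $\gamma=1$, and the conclusion follows. If $\tilde\theta\in\Theta_K$, exchanging the parameters also excludes $\gamma>1$. ∎

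The last lemma gives the lower bound that comes from the support.

**Lemma A.5.** *Let $\psi$ be analytic and not affine on an open interval containing $\{x^T\beta:x\in\mathcal D\}$. Suppose that $\psi(x^T\beta)=x^T\tilde\beta$ on $\mathcal D$, for some vector $\tilde\beta$. For each active $j$, choose an integer $0\le m_j\le n_j-1$, with $m=\sum_j m_j\ge1$. List each ratio $\rho_j=\tilde\beta_j/\beta_j$ exactly $m_j$ times, and let $\gamma$ be the $\lceil m/2\rceil$th smallest entry. Then*
$$V\{\psi(u)-\gamma u\}\ge m.$$

*Proof.* Put $h(u)=\psi(u)-\gamma u$. For each active $j$, choose $m_j+1$ elements of $\mathcal D_j$ and order them so that $\beta_jx_j$ increases. Fix the inactive coordinates.

Every arrangement of the list defines a path in $\mathcal D$. Start with each coordinate at its first chosen value. At each occurrence of $\rho_j$, advance coordinate $j$ to its next value. Along the path, $x^T\beta$ takes values $u_0<\dots<u_m$. If step $i$ changes coordinate $j$, then

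$$h(u_i)-h(u_{i-1})=(\rho_j-\gamma)(u_i-u_{i-1}).$$

In the sorted list, label the $\lceil m/2\rceil$th entry $0$. Label the $\lceil m/2\rceil-1$ entries before it $-$, and the $\lfloor m/2\rfloor$ entries after it $+$. The increment of $h$ is nonnegative on a $+$ step, nonpositive on a $-$ step, and zero on the $0$ step. Since $h$ is not constant on any interval, $h'$ is positive somewhere inside each $+$ step and negative somewhere inside each $-$ step. Inside the $0$ step, $h'$ shows the sign pattern $(+,-)$ or $(-,+)$.

*Case I: $m=2l+1$.* Put the $0$ step first. Its interval does not depend on the order of the later steps. There are $l$ steps of each sign, and they can be arranged to continue the alternation. This gives $m+1$ alternating signs of $h'$.

*Case II: $m=2l$.* There are $l$ steps labelled $+$ and $l-1$ labelled $-$. If the $0$ step shows $(+,-)$ when placed first, follow it by $+,-,\dots,+$. If it shows $(-,+)$ when placed last, precede it by $+,-,\dots,+$. Either way there are $m+1$ alternating signs.

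Otherwise the $0$ step shows $(-,+)$ when first and $(+,-)$ when last. Following the former by $l-1$ pairs $(-,+)$ gives $m$ points at which $h'$ alternates, starting with $-$. Preceding the latter by $l-1$ pairs $(+,-)$ gives $m$ points at which $h'$ alternates, starting with $+$. The two starting points differ. Attaching the earlier one to the front of the other sequence gives $m+1$ alternating signs.

In both cases (V3) gives $V(h)\ge m$. ∎

### 6.2 Lemmas 1 and 2 and Theorem 3.1

*Sufficiency in Theorem 3.1.* Let $m(\beta)\ge\nu$, and let $\tilde\theta\in\Theta_K$ be equivalent to $\theta$. If $\varphi$ were not affine, (6.2) and Lemma A.5 with $m=\nu$ would contradict Lemma A.3. So $\varphi$ is affine.

By Lemma A.4, $\varphi(u)=u+s$, the rates agree, and $B$ is distributed as $\tilde B+s$. Equation (6.2) becomes $x^T(\tilde\beta-\beta)=s$ on $\mathcal D$. Varying one coordinate at a time gives $\tilde\beta=\beta$. Then $s=0$, so $\tilde G=G$. This proves part 1, and the sufficiency in parts 2 and 3.

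*Proof of Lemma 2.* First let $\beta=0$, so that only $R(0)$ is observed. If $K\ge2$, infinitely many two-point distributions give the same value of $\int F\,dG$. If $K=1$, then $r\ge1$. We can lower an unknown rate slightly and solve again for the intercept, because $1-\alpha_2<R(0)<\alpha_1$.

Now let $\beta\ne0$ and $t>1$. Let $G^*$ be the distribution of $tB-W_{1/t}$, with independent terms. Let $R^*$ be the curve with the original rates and mixing distribution $G^*$. Lemma A.1(a) gives

$$R^*(tu)=R(u)\qquad(u\in\mathbb R), \tag{6.3}$$

and $G^*$ has infinite support.

We reduce the support using the theorem on principal representations (Karlin and Studden, 1966, Chapter II). Consider a Chebyshev system of $\nu+1$ continuous functions on a compact interval. Give each interior support point index $1$, and each endpoint index $1/2$. The theorem states that every interior point of the moment cone has two representing measures of total index $(\nu+1)/2$. One of them charges the right endpoint, and the other does not.

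Let $a=1-\alpha_2$ if the specificity is known, and $a=0$ otherwise. Let $a'=\alpha_1$ if the sensitivity is known, and $a'=1$ otherwise. Then

$$\frac{R^*(v)-a}{a'-a}=\int_{[-\infty,\infty]}F(v+b)\,dM(b).$$

Here $M$ is the probability measure with mass $(1-\alpha_2-a)/(a'-a)$ at $+\infty$, mass $(a'-\alpha_1)/(a'-a)$ at $-\infty$, and the remaining mass proportional to $G^*$.

Choose distinct $u_1,\dots,u_\nu$ that include all values of $x^T\beta$. By Lemma A.1(c), the functions $1,F(tu_1+b),\dots,F(tu_\nu+b)$ form a Chebyshev system. The moments of $M$ are interior to its moment cone. Otherwise a supporting hyperplane would give a nontrivial combination vanishing on the infinite support of $M$.

Since $(\nu+1)/2=K+r/2$, there is a probability measure $\tilde M$ with the same moments, $K$ finite support points and $r$ infinite ones. When $r=1$, either endpoint can be chosen. We may therefore arrange that $\tilde M$ charges $+\infty$ only if $\alpha_2$ is unknown, and $-\infty$ only if $\alpha_1$ is unknown. Set

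$$1-\tilde\alpha_2=a+(a'-a)\tilde M\{+\infty\},\qquad\tilde\alpha_1=a'-(a'-a)\tilde M\{-\infty\},$$

and let $\tilde G$ be the normalized restriction of $\tilde M$ to $\mathbb R$. Then $(\tilde\alpha_1,\tilde\alpha_2,\tilde G,t\beta)$ lies in $\Theta_K$ and is equivalent to $\theta$. ∎

*Necessity in part 3.* Suppose that $\sum_{j\in J}(n_j-1)<\nu$. For $j\in J$, take $\beta_j$ to be the reciprocal of the spacing of $\mathcal D_j$, and set the other coefficients to zero. Then $x^T\beta$ takes $m(\beta)+1\le\nu$ values, and Lemma 2 applies.

*Necessity in part 2.* Suppose that $m(\beta)<\nu$. If at most one covariate is active, $x^T\beta$ takes at most $\nu$ values, and Lemma 2 applies. This settles $p=1$ and proves Lemma 1.

For $K=1$, the only remaining case has $r=2$ and exactly two active covariates, both binary. Label the four cell probabilities $c_{ij}$ so that $0<c_{00}<c_{01},c_{10}<c_{11}<1$. For $(a,a')$ in the rectangle $(0,c_{00})\times(c_{11},1)$, put

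$$y_{ij}=F^{-1}\Big(\frac{c_{ij}-a}{a'-a}\Big),\qquad I(a,a')=y_{00}+y_{11}-y_{01}-y_{10}.$$

Each zero of $I$ gives an equivalent parameter with $\tilde\alpha_2=1-a$ and $\tilde\alpha_1=a'$. The continuous function $I$ tends to $-\infty$ as $a\uparrow c_{00}$ with $a'$ fixed. It tends to $+\infty$ as $a'\downarrow c_{11}$ with $a$ fixed. An open rectangle remains connected when finitely many points are removed, so $I$ has infinitely many zeros. Hence $\theta$ is not identifiable. ∎

### 6.3 Theorem 3.2

Here $f$ satisfies (F1) but not (F2).

*Step 1: some determinant $\det\{F(u_i-v_j)\}$ with increasing arguments is negative.* Suppose not. The minors of order two show that $\log F$ is concave. Hence $F(u)\le F(0)e^{2\omega u}$, where $2\omega=f(0)/F(0)$. Thus $e^{-\omega u}F(u)$ is integrable and is a multiple of a Pólya frequency density.

By Schoenberg's theorem, $\int e^{-su}F(u)\,du=1/\Psi(s)$ for $s$ near $\omega$, where $\Psi$ belongs to the Laguerre–Pólya class:

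$$\Psi(s)=Cs^k e^{\mu s-\sigma^2s^2/2}\prod_j(1+\delta_js)e^{-\delta_js},\qquad \delta_j\in\mathbb R,\quad\sum_j\delta_j^2<\infty .$$

We have used that this class is closed under real translations. Analytic continuation and integration by parts give

$$\frac{\Psi(s)}{s}\int e^{-su}f(u)\,du=1\qquad(0<s<2\omega).$$

Letting $s\downarrow0$ shows that $k=1$ and $C=1$. For small $s>0$, the Laplace transform of $f$ therefore equals that of a variable of the form (2.2), possibly degenerate. By uniqueness of Laplace transforms, this variable has density $f$. It is then nondegenerate, so (F2) holds, which is a contradiction.

*Step 2: a combination with too many sign changes.* Let $n$ be the order of a negative determinant. Among increasing vectors $v\in\mathbb R^n$, let $\mathcal V_+$ contain those for which the determinant is positive for some increasing $u$. Define $\mathcal V_-$ in the same way for negative values.

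Both sets are open. They cover all increasing $v$, because distinct translates of $F$ are linearly independent, as one sees by differentiating and taking Fourier transforms. The set $\mathcal V_-$ is nonempty by Step 1. The set $\mathcal V_+$ is nonempty because the determinant at $u_i=v_i=iT$ tends to $F(0)^n$ as $T\to\infty$. By connectedness, some $v$ lies in both.

We use the following theorem of Jones and Karlovitz (1970). If every element of an $n$-dimensional space of continuous functions on a compact interval has at most $n-1$ sign changes, then the determinant of a basis at increasing points cannot take both signs. It follows that some $\sum_{j=1}^nc_jF(u-v_j)$ has at least $n$ sign changes.

This function tends to zero at $-\infty$. Adding a small constant of suitable sign creates one more sign change on the far left. We obtain

$$g(u)=c_0+\sum_{j=1}^nc_jF(u-v_j)$$

with at least $n+1$ sign changes, and $c_0$ can be chosen so that both limits $g(\pm\infty)$ are non-zero.

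*Step 3: accumulating the excess.* If two functions satisfy $h_1(+\infty)=h_2(-\infty)=\ell$, join them by forming $h_1(u)+h_2(u-T)-\ell$. For large $T$, this preserves any given finite sets of sign changes of both functions.

Join a multiple of $F$, then $L$ non-zero multiples of $g$, then a multiple of $1-F$, choosing the multiples so that successive limits match. The result $h$ vanishes at $\pm\infty$ and has at least $(n+1)L$ sign changes. It is a combination of at most $nL+2$ translates of $F$, with no constant term.

Joining $h$ to $-h$ gives a function with at least $2(n+1)L$ sign changes. Its coefficients sum to zero, and at most $nL+2$ of them have each sign. It is therefore a positive multiple of

$$\int F(u+b)\,d(G-\tilde G)(b),$$

where $G$ and $\tilde G$ are probability distributions with at most $nL+2$ support points each.

Take $L=\lfloor(K-2)/n\rfloor$. For large $K$ we have $2(n+1)L\ge(2+1/n)K$. Form $R$ and $\tilde R$ from $G$ and $\tilde G$, using the same admissible rates. For $t>1$ close to one, $R(x)-\tilde R(tx)$ still has at least $2(n+1)L$ sign changes. Let $\mathcal D$ consist of that many of its zeros. The two parameters have slopes $1$ and $t$ and are equivalent on $\mathcal D$.

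This proves the first claim with $\eta=1/n$. For large $K$ we also have $(2+\eta)K-1\ge\nu$. The second claim then follows together with Theorem 3.1. ∎

### 6.4 Theorem 3.3

Suppose that a second parameter gives the same probabilities. Then

$$\varphi\{g_1(x_1)+g_2(x_2)\}=\tilde g_1(x_1)+\tilde g_2(x_2).$$

In each $\mathcal X_j$, choose $\nu$ points with distinct values of $g_j$. Let $d>0$ be the smallest gap within either set of values. By symmetry, assume that $d=g_1(x_1')-g_1(x_1)$. Put $\gamma=\{\tilde g_1(x_1')-\tilde g_1(x_1)\}/d$.

As $x_2$ runs through its $\nu$ chosen points, the intervals

$$[\,g_1(x_1)+g_2(x_2),\ g_1(x_1)+g_2(x_2)+d\,]$$

have disjoint interiors. The function $\varphi(u)-\gamma u$ takes equal values at the two ends of each. If $\varphi$ were not affine, the derivative of this function would change sign inside every interval. That would give $V\{\varphi(u)-\gamma u\}\ge\nu$, contrary to Lemma A.3.

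Lemma A.4 now gives $\varphi(u)=u+s$, equal rates, and $B$ distributed as $\tilde B+s$. Evaluating at the reference points gives $s=0$, $\tilde g_1=g_1$ and $\tilde g_2=g_2$.

In model (2.1), apply the same argument to the contributions of the two groups. It gives $\varphi(u)=u+s$, and the proof ends as in Section 6.2. ∎

### 6.5 Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Every point of $\mathcal D$ has positive probability, and $0<R<1$. It suffices to show that if a direction $\dot\theta$ has zero derivative of (2.1) at every $x\in\mathcal D$, then $\dot\theta=0$.

Let $R_\epsilon$ be the curve of $\theta+\epsilon\dot\theta$, which lies in $\Theta_K$ for small $\epsilon$. Let $\dot R$ be its derivative at $\epsilon=0$, and put $\psi=-\dot R/R'$. The assumption on $\dot\theta$ says that $\psi(x^T\beta)=x^T\dot\beta$ on $\mathcal D$. For all real $\gamma$ and $u$,

$$\frac{R_\epsilon^{-1}(R(u))-(1+\epsilon\gamma)u}{\epsilon}\longrightarrow\psi(u)-\gamma u .$$

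By Lemma A.3 and (V2), $V\{\psi(u)-\gamma u\}\le\nu-1$ for every $\gamma$. Lemma A.5 then shows that $\psi$ is affine. Thus, for some $\lambda$ and $s$,

$$\dot R(u)=-(\lambda u+s)R'(u)\qquad(u\in\mathbb R). \tag{6.4}$$

Write $R(u)=a+\sum_kw_kF(u+b_k)$, with $w_k>0$ and distinct $b_k$. The density $f$ is log-concave, so it decays exponentially. Letting $u\to\pm\infty$ in (6.4) gives $\dot a=0$ and $\sum_k\dot w_k=0$. Define

$$M(z)=\mathbb Ee^{zZ},\qquad A(z)=\sum_kw_ke^{-zb_k},\qquad\dot A(z)=\sum_k(\dot w_k-zw_k\dot b_k)e^{-zb_k}.$$

Multiply (6.4) by $e^{zu}$, for small $z\ne0$, and integrate. The left side becomes $-M\dot A/z$, and the right side becomes $-\lambda(MA)'-sMA$. Using (2.2) to compute $M'/M$, we obtain

$$\lambda zA(z)\Big\{\mu+\sigma^2z+\sum_j\frac{\delta_j^2z}{1-\delta_jz}\Big\}=\dot A(z)-\lambda zA'(z)-szA(z). \tag{6.5}$$

This identity extends meromorphically to the plane. Its right side has the form $\sum_k(c_k+d_kz)e^{-zb_k}$.

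Suppose that $\lambda\ne0$. If some $\delta_j\ne0$, the left side has a pole at $1/\delta_j$, because $A>0$ on $\mathbb R$. This is impossible. If all $\delta_j$ vanish, then $\sigma\ne0$ and the left side contains the terms $\lambda\sigma^2w_kz^2e^{-zb_k}$. This contradicts the linear independence of the functions $z^le^{-zb_k}$.

Hence $\lambda=0$. Then $x^T\dot\beta=s$ on $\mathcal D$, so $\dot\beta=0$ and $s=0$. Now (6.5) gives $\dot A=0$, so all $\dot w_k$ and $\dot b_k$ vanish. The rates and class probabilities are smooth functions of $(a,w_1,\dots,w_K)$, so $\dot\theta=0$.

Consistency follows from Theorem 3.1 and compactness. The remaining statements are the standard limit theorems for a smooth model on a finite sample space with nonsingular information (van der Vaart, 1998, Chapters 5 and 16). ∎

*Proof of Theorem 4.2.* Part 1 follows from (6.3), whose derivation did not use the number of predictor values.

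For part 2, vary one coordinate of $x$. Since $R$ and $\tilde R$ are strictly increasing, the signs of the coefficients agree. Suppose that the displayed sum is at least $\nu/2$. In Lemma A.5, choose $m=\nu$ so that at least $\lceil\nu/2\rceil$ entries of the list satisfy $\rho_j\le1$. Then $\gamma\le1$, and Lemmas A.3 and A.5 force $\varphi$ to be affine.

By (6.2), the slope of $\varphi$ equals $\rho_j$ for every active $j$, so it is at most one. Lemma A.4 and the argument of Section 6.2 give $\tilde\theta=\theta$, a contradiction. The description of the identified set follows from parts 1 and 2. ∎
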